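\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,bm}

\newcommand{\mA}{\bm{A}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mE}{\bm{E}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mL}{\bm{L}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mW}{\bm{W}}
\newcommand{\hC}{\widehat{\bm{C}}}
\newcommand{\hW}{\widehat{\bm{W}}}
\newcommand{\hL}{\widehat{\bm{L}}}
\newcommand{\vx}{\bm{x}}
\newcommand{\hx}{\widehat{\bm{x}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}

\title{A Short Proof of the Max-Norm Guarantee for Noisy Nystr\"om Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the main theorem of Bhargava, Ganti and Nowak on preference learning with multiple populations. The theorem says how many noisy queries suffice to estimate every entry of a Nystr\"om extension. Its original proof uses eight auxiliary results and the matrix Bernstein inequality. Ours uses Hoeffding's scalar inequality and one identity, and keeps the sample sizes exactly as they were. For positive semidefinite matrices, a second argument of the same length shows that fewer samples are enough.
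\end{abstract}

\section{Introduction}

In this work we study the recovery of a $K\times K$ matrix $\mL$ from noisy queries to $r$ of its columns. If $\mC$ consists of these columns and $\mW$ is the matching principal submatrix, the Nystr\"om extension is $\mC\mW^{-1}\mC^\top$. With noisy queries one can only form $\hC\hW^{-1}\hC^\top$ from sample averages. The question is how many samples make the two matrices close in every entry.

For example, let $\mL_{i,j}$ be the probability that a visitor to a website ignores both of the advertisements $i$ and $j$. If there are $r$ types of visitors, then $\mL$ is symmetric positive semidefinite (SPSD) and has rank at most $r$. Its smallest entry marks the best pair of advertisements, so an entrywise estimate of $\mL$ yields a nearly best pair.

Bhargava, Ganti and Nowak~\cite{bgn16} introduced this problem and the algorithm R-PLANS for it. Their main result, Theorem~6.3 of~\cite{bgn16} (restated there as Theorem~E.1), answers the question above. We make the following contributions.
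\begin{enumerate}
\item We prove their theorem in about half a page, with the same sample sizes and for every invertible $\mW$ (Theorem~\ref{thm:main}). The error improves from $\epsilon$ to $\epsilon/2$ and the failure probability from $\delta$ to $\delta^2$. We exclude only values of $\epsilon$ so large that the zero matrix is already accurate. The statement is false without some such exclusion.
\item \textit{The idea is to apply concentration to the relative error $(\hW-\mW)\mW^{-1}$ instead of the absolute error $\hW-\mW$.} Each entry of the relative error is a weighted sum of independent samples. A scalar bound on these entries already has the required dependence on $r$, so no matrix concentration is needed. We then expand the error so that $\hW^{-1}$ occurs in just one term.
\item For SPSD matrices we put a factor $\mW^{-1/2}$ on each side of the error. This gives a second, independent proof in the setting of R-PLANS. It saves a factor of at least $r$ in the samples of $\mC$ and at least $2r^3$ in the samples of $\mW$ (Theorem~\ref{thm:spsd}).
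\end{enumerate}
Beyond elementary linear algebra, the only result we quote is Hoeffding's inequality.

\textbf{Notation.} Bold letters denote matrices and vectors. We write $\|\cdot\|_2$ for the Euclidean norm and the spectral norm, $\|\mA\|_1$ for the largest absolute column sum of $\mA$, and $\|\mA\|_{\max}$ for its largest absolute entry. Throughout,
\[
\kappa=\|\mW^{-1}\|_2,\qquad w=\|\mW^{-1}\|_{\max}.
\]
Logarithms are natural. As in~\cite{bgn16}, we ignore rounding up to integers when we total the oracle calls.

\section{Related Work}

The closest work is~\cite{bgn16}, to which all our comparisons refer. Its authors also treat the problem in the conference paper~\cite{bgn17}. The proof in~\cite{bgn16} splits the error into three parts, two of which contain $\hW^{-1}$. It bounds them through statements E.2--E.9, using the inequalities of Hoeffding and Bernstein, the matrix Bernstein inequality, and a max-norm estimate of the Neumann series of $\hW^{-1}$. That estimate invokes $\|\mA\bm{B}\|_{\max}\le\|\mA\|_2\|\bm{B}\|_{\max}$ (Proposition~E.4), which fails for $\mA=\bm{B}^\top=(1,1)$. We also expand the error and bound its terms, but we use none of these eight statements, so our proof closes this gap too.

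The perturbation of column and row approximations has been studied for other purposes. Hamm and Huang~\cite{hh} bound the error of noisy CUR decompositions in unitarily invariant norms, and Huang~\cite{huang} identifies the first-order term. Shah, Song, Xu and Yang~\cite{shah} obtain entrywise guarantees for low-rank estimation under arbitrary bounded noise. These bounds are stated in terms of other parameters. We know of no other proof of the sample sizes in~\cite{bgn16}.

Our tools are standard. Controlling a perturbed inverse by a relative error is classical~\cite{ss}, and scaling a perturbation on both sides is familiar from relative perturbation theory~\cite{dv}. Pourkamali-Anaraki and Becker~\cite{pb} use two-sided scaling to bound, in spectral norm, the effect of changing the middle factor of a Nystr\"om extension. Theirs is the nearest precedent for our second proof, which is entrywise and allows noise in all three factors. The description of the Nystr\"om extension by an orthogonal projection can be found in Gittens~\cite{gittens}.

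\section{Model for the preference learning problem}

We recall the stochastic model of~\cite{bgn16}. A user has a hidden type $k\in\{1,\dots,r\}$ with probability $p_k$. When shown a pair of items, the user reacts to the two independently, and likes item $i$ with probability $\bm{u}_k(i)$. The reward is $1$ if the user likes at least one of them. Thus the pair $(i,j)$ earns nothing with probability
\[
\mL_{i,j}=\sum_{k=1}^r p_k\,(1-\bm{u}_k(i))(1-\bm{u}_k(j)).
\]
Showing this pair to a new user amounts to calling an oracle that returns an independent Bernoulli variable with mean $\mL_{i,j}$. A pair is $\epsilon$-optimal if its entry exceeds the smallest entry of $\mL$ by at most $\epsilon$.

\section{Low rank structure in the model}

The matrix above is SPSD, has entries in $[0,1]$, and has rank at most $r$. This structure plays no part in the main theorem, but we use it in Theorem~\ref{thm:spsd} and Corollary~\ref{cor:pair}.

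Write any SPSD matrix as $\mL=\mV^\top\mV$. Let $\mathcal{C}$ be a set of $r$ indices and let $\mU$ consist of the corresponding columns of $\mV$. The columns of $\mL$ indexed by $\mathcal{C}$ form $\mC=\mV^\top\mU$, and the principal submatrix is $\mW=\mU^\top\mU$. If $\mW$ is invertible, then
\[
\mC\mW^{-1}\mC^\top=\mV^\top\bm{\Pi}\mV,
\]
where $\bm{\Pi}=\mU(\mU^\top\mU)^{-1}\mU^\top$ is the orthogonal projection onto the range of $\mU$. A projection does not increase lengths, and $\bm{\Pi}\mV=\mV$ when $\mV$ has rank $r$. This gives two well-known facts.

\begin{proposition}\label{prop:gram}
Let $\mL$ be SPSD and let $\mW$ be invertible. Then (i) $(\mC\mW^{-1}\mC^\top)_{i,i}\le\mL_{i,i}$ for all $i$, and (ii) $\mC\mW^{-1}\mC^\top=\mL$ if $\mL$ has rank $r$.
\end{proposition}

\section{Nystr\"om extension for the stochastic model}

R-PLANS first selects $\mathcal{C}$ and then estimates the extension from fresh samples. The theorem concerns the second step, so we condition on $\mathcal{C}$ and regard $\mC$ and $\mW$ as fixed. Each entry of $\hC$ is the average of a predetermined number of oracle calls, at least $m_1$. Each entry of $\hW$ is likewise the average of at least $m_2$ calls. The output is $\hL=\hC\hW^{-1}\hC^\top$. We do not assume that $\hW$ is symmetric or that it is independent of $\hC$. The sample sizes of~\cite{bgn16} are
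\begin{equation}\label{eq:m}
m_1=100\,C_1\log\frac{2Kr}{\delta}\,\max\Bigl(\frac{r^{5/2}}{\epsilon},\frac{r^2}{\epsilon^2}\Bigr),\qquad
m_2=200\,C_2\log\frac{2r}{\delta}\,\max\Bigl(\frac{r^3}{\epsilon},\frac{r^5}{\epsilon^2}\Bigr),
\end{equation}
where
\begin{align*}
C_1&=\max\bigl(\|\mW^{-1}\mC^\top\|_{\max},\ \|\mW^{-1}\mC^\top\|_{\max}^2,\ w,\ \|\mC\mW^{-1}\|_1^2,\ \kappa w\bigr),\\
C_2&=\max\bigl(\kappa^2w^2,\ \kappa w,\ \kappa,\ \kappa^2\bigr).
\end{align*}

\subsection{Sample complexity of the Nystr\"om extension}

\textbf{Analysis for an arbitrary invertible $\mW$.} Here is the main theorem. Appendix~\ref{app:main} contains its proof.

\begin{theorem}\label{thm:main}
Let $\mC\in[0,1]^{K\times r}$, let $\mW\in[0,1]^{r\times r}$ be invertible, and let $\delta\in(0,1)$ and $0<\epsilon\le 7r\kappa$. Form $\hC,\hW$ with the sample sizes~\eqref{eq:m}, for which $Krm_1+r^2m_2$ oracle calls suffice. With probability at least $1-\delta^2$, the matrix $\hW$ is invertible and
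\[
\|\hC\hW^{-1}\hC^\top-\mC\mW^{-1}\mC^\top\|_{\max}\le\epsilon/2.
\]
\end{theorem}

The upper limit on $\epsilon$ removes only trivial cases. Since $r\kappa\ge\|\mW\|_2\|\mW^{-1}\|_2\ge1$, every $\epsilon\le7$ is allowed. Since $\|\mC\mW^{-1}\mC^\top\|_{\max}\le r\kappa$, the zero matrix achieves every excluded accuracy without a single query. No limit is printed in~\cite{bgn16}, but one is necessary (Appendix~\ref{app:large}).

\textbf{Analysis for SPSD matrices.} Positivity allows smaller sample sizes, which involve only one problem-dependent constant. We prove the next theorem in Appendix~\ref{app:spsd}, without using Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:spsd}
Let $\mL\in[0,1]^{K\times K}$ be SPSD, let $\mW$ be invertible, and let $\delta\in(0,1)$ and $0<\epsilon\le1$. The conclusion of Theorem~\ref{thm:main} holds with $m_1,m_2$ replaced by
\begin{equation}\label{eq:n}
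n_1=\frac{100\,r\kappa}{\epsilon^2}\log\frac{2Kr}{\delta},\qquad
n_2=\frac{100\,r^2\kappa^2}{\epsilon^2}\log\frac{2r}{\delta}.
\end{equation}
\end{theorem}

From $C_1\ge\kappa w$ and $C_2\ge\kappa^2w^2$ we get $m_1\ge rw\,n_1$ and $m_2\ge2r^3w^2n_2$. Here $w\ge1$, because the Cauchy--Schwarz inequality gives $\mW_{1,1}(\mW^{-1})_{1,1}\ge1$ for positive definite $\mW$. These are the savings announced in the introduction. Either theorem yields a good pair of items.

\begin{corollary}\label{cor:pair}
Let $\mL\in[0,1]^{K\times K}$ be SPSD of rank $r$, let $\mW$ be invertible, and let $\delta\in(0,1)$ and $0<\epsilon\le1$. With the sample sizes~\eqref{eq:m} or~\eqref{eq:n}, a pair that minimizes $\hL_{i,j}$ is $\epsilon$-optimal with probability at least $1-\delta^2$.
\end{corollary}

Indeed, with this probability $\|\hL-\mL\|_{\max}\le\epsilon/2$ by Proposition~\ref{prop:gram}(ii). A minimizing pair $(i,j)$ then satisfies $\mL_{i,j}\le\hL_{i,j}+\epsilon/2\le\hL_{k,l}+\epsilon/2\le\mL_{k,l}+\epsilon$ for all $k,l$.

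\section{Conclusions}

When the noise in $\hW$ is measured relative to $\mW$, the max-norm guarantee of~\cite{bgn16} follows from scalar concentration and one identity. For SPSD matrices the same viewpoint lowers the cost of the extension step to $O\bigl((Kr^2\kappa+r^4\kappa^2)\,\epsilon^{-2}\log(2Kr/\delta)\bigr)$ queries. We have not tried to optimize the powers of $r$, and we have not revisited the cost of selecting the columns.

\appendix

\section{Preliminaries}

We use Hoeffding's inequality in its two-sided form~\cite[Theorem~2]{hoeffding}.

\begin{theorem}
Let $Y_1,\dots,Y_n$ be independent random variables, with $Y_l$ confined to an interval of length $d_l$. For every $a>0$,
\[
\mathbb{P}\Bigl(\Bigl|\sum_l(Y_l-\mathbb{E}Y_l)\Bigr|\ge a\Bigr)\le2\exp\Bigl(-2a^2\Big/\sum_l d_l^2\Bigr).
\]
\end{theorem}

Let $\bm{z}^\top$ be a row of $\hC-\mC$ or of $\hW-\mW$, with its $k$th entry based on $N_k\ge m$ calls. For a fixed vector $\bm{v}\ne0$, the number $\bm{z}^\top\bm{v}$ is a weighted sum of independent centered Bernoulli variables. The squared weights add up to $\sum_k v_k^2/N_k\le\|\bm{v}\|_2^2/m$. Hence
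\begin{equation}\label{eq:hoeffding}
\mathbb{P}\bigl(|\bm{z}^\top\bm{v}|\ge u\|\bm{v}\|_2\bigr)\le2e^{-2mu^2}\qquad(u>0).
\end{equation}

We also use two facts about an $r\times r$ matrix $\mA$. First, $\|\mA\|_2\le r\|\mA\|_{\max}$. Second, if $\|\mA\|_2<1$, then $\mI+\mA$ has an inverse of norm at most $1/(1-\|\mA\|_2)$, since $\|(\mI+\mA)\vx\|_2\ge(1-\|\mA\|_2)\|\vx\|_2$ for all $\vx$.

\section{Sample complexity for invertible $\mW$: Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{theorem*}
Let $\mC,\mW$ have entries in $[0,1]$, with $\mW$ invertible, and let $\delta\in(0,1)$ and $0<\epsilon\le7r\kappa$. With the sample sizes~\eqref{eq:m}, with probability at least $1-\delta^2$, the matrix $\hW$ is invertible and $\|\hL-\mC\mW^{-1}\mC^\top\|_{\max}\le\epsilon/2$.
\end{theorem*}

\begin{proof}
Put
\[
\mE=\hC-\mC,\qquad \mG=(\hW-\mW)\mW^{-1},\qquad
s=\sqrt{\frac{\log(2Kr/\delta)}{m_1}},\qquad t=\sqrt{\frac{\log(2r/\delta)}{m_2}}.
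\]
Since $C_2\ge\kappa^2w^2$ and $200>14^2$, the sample sizes~\eqref{eq:m} give
\[
rs\sqrt{C_1}\le\frac{\epsilon}{10},\qquad r^2s^2C_1\le\frac{\epsilon}{100},\qquad r^{5/2}\kappa wt\le\frac{\epsilon}{14}.
\]
Apply~\eqref{eq:hoeffding} to the rows of $\mE$ with $\bm{v}$ a coordinate vector. Apply it also to the rows of $\hW-\mW$ with $\bm{v}$ a column of $\mW^{-1}$, so that $\|\bm{v}\|_2\le\sqrt{r}\,w$. Outside an event of probability at most $2Kr\bigl(\frac{\delta}{2Kr}\bigr)^2+2r^2\bigl(\frac{\delta}{2r}\bigr)^2\le\delta^2$, we obtain
\[
\|\mE\|_{\max}\le s,\qquad
\|\mG\|_2\le r\|\mG\|_{\max}\le r^{3/2}wt\le\frac{\epsilon}{14r\kappa}\le\frac12.
\]
Then $\hW=(\mI+\mG)\mW$ is invertible, $\|\hW^{-1}\|_2\le2\kappa$, and $\hW^{-1}=\mW^{-1}-\hW^{-1}\mG$. Therefore
\[
\hL-\mC\mW^{-1}\mC^\top
=\mE(\mW^{-1}\mC^\top)+(\mC\mW^{-1})\mE^\top+\mE\mW^{-1}\mE^\top-\hC\hW^{-1}\mG\hC^\top.
\]
By the definition of $C_1$, the matrices $\mW^{-1}\mC^\top$ and $\mC\mW^{-1}$ have max-norm at most $\sqrt{C_1}$, and $\mW^{-1}$ has max-norm at most $C_1$. The rows of $\hC$ lie in $[0,1]^r$, so they have length at most $\sqrt r$. Every entry of the right side is thus bounded in absolute value by
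\[
2rs\sqrt{C_1}+r^2s^2C_1+r\,\|\hW^{-1}\|_2\|\mG\|_2
\le\frac{\epsilon}{5}+\frac{\epsilon}{100}+\frac{\epsilon}{7}<\frac{\epsilon}{2}.\qedhere
\]
\end{proof}

\section{Sample complexity for SPSD matrices: Proof of Theorem~\ref{thm:spsd}}\label{app:spsd}

\begin{theorem*}
Let $\mL\in[0,1]^{K\times K}$ be SPSD, with $\mW$ invertible, and let $\delta\in(0,1)$ and $0<\epsilon\le1$. With the sample sizes~\eqref{eq:n}, with probability at least $1-\delta^2$, the matrix $\hW$ is invertible and $\|\hL-\mC\mW^{-1}\mC^\top\|_{\max}\le\epsilon/2$.
\end{theorem*}

\begin{proof}
Let $\eta=\epsilon/10$, and apply~\eqref{eq:hoeffding} with coordinate vectors. Outside an event of probability at most $2Kr\bigl(\frac{\delta}{2Kr}\bigr)^2+2r^2\bigl(\frac{\delta}{2r}\bigr)^2\le\delta^2$,
\[
\|\hC-\mC\|_{\max}\le\frac{\eta}{\sqrt{r\kappa}},\qquad \|\hW-\mW\|_{\max}\le\frac{\eta}{r\kappa}.
\]
The matrix $\mW$ is positive definite. Let $\vx_i$ and $\hx_i$ be the $i$th columns of $\mW^{-1/2}\mC^\top$ and $\mW^{-1/2}\hC^\top$, and let $\mH=\mW^{-1/2}(\hW-\mW)\mW^{-1/2}$. Proposition~\ref{prop:gram}(i) and $\|\mW^{-1/2}\|_2=\sqrt\kappa$ give
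\[
\|\vx_i\|_2\le1,\qquad\|\hx_i-\vx_i\|_2\le\eta,\qquad\|\mH\|_2\le\eta\le\frac1{10}.
\]
So $\hW=\mW^{1/2}(\mI+\mH)\mW^{1/2}$ is invertible, and the error in entry $(i,j)$ is
\begin{align*}
\bigl|\hx_i^\top(\mI+\mH)^{-1}\hx_j-\vx_i^\top\vx_j\bigr|
&\le\bigl|\hx_i^\top\hx_j-\vx_i^\top\vx_j\bigr|+\bigl|\hx_i^\top(\mI+\mH)^{-1}\mH\hx_j\bigr|\\
&\le2\eta+\eta^2+\frac{\eta(1+\eta)^2}{1-\eta}\le4\eta<\frac{\epsilon}{2}.\qedhere
\end{align*}
\end{proof}

\section{Additional remarks: Large values of $\epsilon$}\label{app:large}

The main theorem cannot hold for all $\epsilon>0$. Take $r=1$ and $\delta=1/4$, and let every entry of $\mL$ equal $1/2$. For large $\epsilon$, equation~\eqref{eq:m} asks for only one sample of $\mW$. Then $\hW=0$ with probability $1/2>\delta$, and the output is undefined.

The proof in~\cite{bgn16} has a corresponding condition. Its Lemma~E.7 assumes $\|\mW^{-1}(\hW-\mW)\|_2\le1/2$, and Lemma~E.9 imposes for this purpose a minimum sample size, which is absent from the final count. The assumption implies that $\hW$ is invertible with $\|\hW^{-1}\|_2\le2\kappa$, and this is all that Appendix~\ref{app:main} draws from $\epsilon\le7r\kappa$. Our proof therefore covers every $\epsilon>0$ under the same condition: outside an event of probability at most $\delta^2$, the error is at most $\epsilon/2$ whenever the assumption holds.

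\end{document}
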